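# The Sample Complexity of Nonparametric Variable Selection under Global Relevance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the variable selection phase of nonparametric contextual online learning. The reward depends on $d^*$ of $d$ covariates, every relevant partial derivative is at least $C$ in absolute value, and the covariates have an unknown joint density. The existing guarantee for this model, due to Li, Chen and Hong, needs $d^{\Omega(d)}$ observations. For general smooth functions, a cost exponential in $d^*$ is known to be unavoidable. We show that neither cost is present under their assumptions: for fixed $C$, $O(d^*\log d)$ observations suffice, as in a linear model. The exponential cost falls on $C$ instead. The factor in front of $d^*\log d$ is $\exp(C^{-2/5+o(1)})$, and no selector can improve the exponent $2/5$, even without noise. Equivalently, the smallest slope detectable from $n$ observations in high dimension is $(\log n)^{-5/2+o(1)}$. We also find the exponent for rougher densities, and show that the curse of dimensionality returns if relevance is only local.

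## 1. Introduction

A firm that personalizes its decisions usually records many attributes of each customer, and only some of them affect the outcome. Without a parametric model, the regret of learning good decisions grows quickly with the number of attributes used. Li, Chen and Hong (2020) therefore spend an initial phase on variable selection and then run a contextual bandit algorithm on the selected variables. Their basic model has three features.

- **Global relevance.** The mean reward depends on $d^*$ of the $d$ variables. Its partial derivative in each of them is everywhere at least $C$ in absolute value.
- **Smoothness without a functional form.** The reward is second-order smooth in the sup norm. Any number of variables may interact.
- **Unknown and dependent covariates.** Their density is Lipschitz and bounded above and below, and nothing else is known about it.

Their algorithm, BV-LASSO, cuts the covariate space into bins of side $O(1/d)$, and its guarantee requires more observations than there are bins. The curse of dimensionality thus moves from the exponent of the regret to the length of the warm-up.

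Part of this cost looks unavoidable. Over Sobolev classes, consistent selection is possible only if $d^*=O(\log n)$ (Comminges and Dalalyan, 2012). On the other hand, if the density were known, one weighted average per variable would test global relevance. The obstacle is confounding: a redundant variable can be correlated with a complicated interaction of the relevant ones, and so imitate a linear effect. How many observations does it take to rule this out?

This paper answers the question. Let $n^*(d,s,C)$ be the sample size needed when $d^*\le s$. Holding the constants for smoothness, density and noise fixed, we prove

$$
c\exp\Big(c\min\big\{s,\,(C\log\tfrac1C)^{-2/5}\big\}\Big)\;\le\; n^*(d,s,C)\;\le\;\exp\Big(c'\min\big\{s,\,C^{-2/5}\big\}\log^2\tfrac1C\Big)\,s\log(2d). \tag{1}
$$

Our contributions are as follows.

- The upper bound is linear in $d^*$ and logarithmic in $d$, and its prefactor stops growing at $s\approx C^{-2/5}$. It is attained by an algorithm that uses no bins. For fixed $C$, not knowing the relevant variables then adds only $O(s\log(dT))$ to the regret, at every horizon $T$.
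- The lower bound shows that the exponent $2/5$ is exact. It comes from $5/2=3/2+1$. Interactions among $D$ or more variables have size $D^{-3/2}$ in the reward and $D^{-1}$ in the density, whatever the dimension. Together they can imitate a slope of about $D^{-5/2}$, and detecting them takes about $e^{D}$ observations.
- Two relaxations that look harmless in fixed dimension change the answer. For an $\alpha$-Hölder density and noise that may depend on the covariate, the exponent becomes $2/(3+2\alpha)$. Under local relevance, the sample size is exponential in $d^*$ even for fixed $C$.

## 2. Related Literature

Our work draws on three streams of research.

### 2.1 Nonparametric Variable Selection

The local methods of Lafferty and Wasserman (2008) and Bertin and Lecué (2008) allow $d$ to grow at most logarithmically in $n$. BV-LASSO aggregates such local decisions by voting. Comminges and Dalalyan (2012) allow a very large $d$, with relevance measured in $L_2$, at a necessary cost that is exponential in $d^*$.

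Guarantees polynomial in $d^*$ are known under additivity (Ravikumar et al., 2009) or convexity (Xu, Chen and Lafferty, 2016). They are also known for marginal screening under a partial orthogonality condition, which excludes confounding (Klusowski and Tian, 2021). We assume none of these. To our knowledge, the sample complexity under global relevance with an unknown dependent design has not been determined before.

### 2.2 Functions of Small Influence

Austin (2016) showed that sup-norm Lipschitz functions are close to functions of boundedly many coordinates, in analogy with the theorem of Friedgut (1998). This is the qualitative reason to hope for a dimension-free result. Kelman et al. (2020) showed that a balanced Boolean function of total influence $I$ is concentrated on $2^{O(I\log I)}$ Fourier characters. Biau (2026) obtains rates that are powers of $1/\log n$ for estimating monotone functions of bounded influence on the Boolean cube.

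Our Proposition 2 is a continuous analogue of the theorem of Kelman et al., and we claim no novelty for its method. Random splitting of coordinates and hypercontractivity appear in their work. Combined with mixed norms of the kind used by Blei (1979), they also underlie recent polynomial Bohnenblust–Hille bounds (Pellegrino and Teixeira, 2026; Ivanisvili, 2026). Eskenazis and Ivanisvili (2022) first applied Bohnenblust–Hille inequalities to learning. The exponent in (1) needs a further estimate, the $D^{-3/2}$ bound of Proposition 1.

### 2.3 Debiased Estimation and Contextual Bandits

Our score is a doubly robust estimator (Robins, Rotnitzky and Zhao, 1994). We fit the inverse density by least squares as in Kanamori, Hido and Sugiyama (2009), with an $\ell_1$ penalty as in Chernozhukov, Newey and Singh (2022). The idea of proving lower bounds by perturbing the regression function and the design together is used in fixed dimension by Robins et al. (2009).

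For online learning, Turğay, Bulucu and Tekin (2020) exploit sparsity without a relevance condition. Their regret has a known bound on $2d^*$ in its exponent. We retain the two-phase scheme of Li, Chen and Hong and shorten its first phase.

## 3. Problem Formulation

In period $t$, a covariate $X_t\in[0,1]^d$ is drawn independently from an unknown density $\mu$. The decision maker observes it, chooses $Y_t\in\mathcal Y$, and receives

$$Z_t=f(X_t,Y_t)+\epsilon_t .$$

The regret is $R(T)=\sum_{t\le T}\mathbb E[\sup_y f(X_t,y)-f(X_t,Y_t)]$.

**Assumption 1 (Sub-Gaussian Noise).** *Given the past, $X_t$ and $Y_t$, the law of $\epsilon_t$ depends only on $(t,X_t,Y_t)$ and satisfies $\mathbb E e^{a\epsilon_t}\le e^{a^2\sigma^2/2}$ for all real $a$.*

This allows the noise to depend on the covariate, as it does with binary rewards. The lower bound in (1) does not use that freedom, so (1) also holds for the independent noise of Li, Chen and Hong.

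### 3.1 Assumptions on the Reward and the Covariate

The remaining assumptions are theirs.

**Assumption 2 (Sparsity and Global Relevance).** *There is a set $J$ of size $d^*$ such that $f$ depends on $x$ only through $(x_i)_{i\in J}$. For $i\in J$, $|\partial_i f(x,y)|\ge C$ for all $x$ and $y$.*

**Assumption 3 (Second-order Smoothness).** *For every $y$, the function $f(\cdot,y)$ is twice differentiable and*
$$|f(x,y)-f(x',y)-\nabla_x f(x',y)^\top(x-x')|\le L\|x-x'\|_\infty^2 .$$

**Assumption 4 (Regular Covariate).** *(1) $\mu_m\le\mu\le\mu_M$. (2) $|\mu(x)-\mu(x')|\le L_\mu\|x-x'\|_\infty$.*

We call $\sigma,L,L_\mu>0$ and $0<\mu_m<1<\mu_M$ the *model constants* and treat them as known. The symbols $c,c',c_1,c_2,\dots$ denote positive constants that depend only on them. Unnumbered constants may change between occurrences. We take $0<C\le1/2$ and $0<\delta<1$. No upper bound on $f$ or its slopes is assumed.

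### 3.2 The Cost of Variable Selection

For $1\le s\le d$, define $n^*(d,s,C)$ as the least $n\ge1$ for which some selector $\hat J$, using $n$ periods, has $\mathbb P(\hat J=J)\ge3/4$ on every instance satisfying Assumptions 1–4 with $d^*\le s$.

Our selector holds the decision fixed, so we write $f(x)$ for $f(x,y)$. Integrals and norms of functions on the cube refer to Lebesgue measure, and $\mathbb E_\mu$ refers to $\mu$.

## 4. Variable Selection for Global Relevance

This section develops *Debiasing and Voting LASSO* (DV-LASSO). It estimates the slopes of the linear projection of $f$ under the uniform distribution,

$$\theta_i=\int f\psi_i,\qquad \psi_i(x)=12\,(x_i-\tfrac12).$$

This is the projection used by BV-LASSO, taken on the whole cube rather than on a small bin.

Let $\mathcal U_1$ be the class of $C^1$ functions on unit cubes of any dimension with $|u|\le1$ and $\sum_i|\partial_iu|\le1$ everywhere. Let $\mathcal U_2$ consist of those $u\in\mathcal U_1$ that also satisfy $\sum_i|\partial_iu(x)-\partial_iu(x')|\le\|x-x'\|_\infty$.

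**Lemma 1 (Linear and Nonlinear Parts).**
1. *Under Assumptions 2 and 3, $|\theta_i|\ge C$ for $i\in J$ and $\theta_i=0$ otherwise.*
2. *Under Assumption 3, $f=\ell+g$, where $\ell$ is the tangent plane at the centre of the cube and $g/(4L)\in\mathcal U_2$.*

*Proof.* Integration by parts gives $\theta_i=\int6x_i(1-x_i)\,\partial_if$. The weight integrates to one, and for $i\in J$ the continuous function $\partial_if$ has constant sign. This proves the first part.

Assumption 3 gives $|v^\top\nabla^2f\,v|\le2L\|v\|_\infty^2$. By polarization, $|v^\top\nabla^2f\,v'|\le4L\|v\|_\infty\|v'\|_\infty$. The mean value theorem then gives $\sum_i|\partial_ig(x)-\partial_ig(x')|\le4L\|x-x'\|_\infty$. Comparing with the centre, $\sum_i|\partial_ig|\le2L$ and $|g|\le L/4$. ∎

### 4.1 Global Polynomial Approximation

Let $\phi_0=1,\phi_1,\dots$ be the orthonormal Legendre polynomials on $[0,1]$, which satisfy $|\phi_j|\le\sqrt{2j+1}$. For a multi-index $k$, put $\phi_k(x)=\prod_i\phi_{k_i}(x_i)$ and $u_k=\int u\phi_k$. The *order* $|k|$ is the number of nonzero entries of $k$.

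**Proposition 1 (Interactions of High Order).** *There is an absolute constant $c$ such that for $r\in\{1,2\}$, $u\in\mathcal U_r$ and every integer $D\ge1$,*
$$\Big(\sum_{|k|\ge D}u_k^2\Big)^{1/2}\le c\,D^{-(r+1)/2}.$$

For a power of two $D$ and an integer $Q\ge\max\{D,2\}$, define

$$\Lambda=\Lambda(D,Q)=\{k:\ |k|\le D,\ \max_ik_i\le Q\},\qquad H=2(Q+1),\qquad N=H^{8D\log_2(2D)}.$$

The dictionary $\Lambda$ has at most $(1+dQ)^D$ elements. Any one function needs only $N$ of them, and $N$ does not depend on $d$.

**Proposition 2 (Few Terms Suffice).** *For every $u\in\mathcal U_1$ there is $S\subset\Lambda$ with $|S|\le N$ and*
$$\sum_{k\notin S}u_k^2\le\sum_{|k|>D}u_k^2+Q^{-2}.$$

Both propositions are proved in Section 5.

### 4.2 Two LASSO Programs

Write $\phi=(\phi_k)_{k\in\Lambda}$, $V_\beta=\beta^\top\phi$ and $\hat\Psi=\frac1n\sum_{t\le n}\phi(X_t)\phi(X_t)^\top$. We solve

$$\min_\beta\ \beta^\top\hat\Psi\beta-2\beta^\top\hat b+4\lambda\|\beta\|_1 \tag{2}$$

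for two choices of $\hat b$.

- With $\hat b=\frac1n\sum_{t\le n}Z_t\phi(X_t)$, this is the usual LASSO. We call the fitted polynomial $\hat f$.
- With $\hat b=\int\phi$, the program estimates $w=1/\mu$, because $\mathbb E_\mu[w\phi]=\int\phi$. We clip the fitted polynomial to $[1/\mu_M,1/\mu_m]$ and call the result $\hat w$.

If a program has no minimizer, we use $\beta=0$.

**Proposition 3 (Estimation Errors).** *Suppose Assumptions 1, 3 and 4 hold and $f$ depends on $d^*$ variables. Put $\Gamma=\log(16|\Lambda|/\delta)$ and $\lambda=c_1N\sqrt{\Gamma/n}$. If $n\ge c_2N^4(d^*+1)\log(2d/\delta)$, then with probability at least $1-\delta/2$,*
$$\|\hat f-f\|_2\le c\big(D^{-3/2}\,\mathbb I(d^*>D)+Q^{-1}\big),\qquad\|\hat w-w\|_2\le c\,D^{-1}.$$
*The first bound does not use part two of Assumption 4.*

The proof is in Appendix A.

### 4.3 Debiasing and Voting

We divide a further $n$ observations into $K=\lceil8\log(2d/\delta)\rceil$ batches of size $n'=\lfloor n/K\rfloor$. Batch $j$ computes

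$$\hat\theta_{ij}=\int\hat f\psi_i+\frac1{n'}\sum_{t\in\text{batch }j}\hat w(X_t)\,\psi_i(X_t)\,\big(Z_t-\hat f(X_t)\big) \tag{3}$$

and votes for variable $i$ if $|\hat\theta_{ij}|\ge C/2$. The set $\hat J$ consists of the variables that receive more than $K/2$ votes.

**Proposition 4 (Voting).** *Condition on the first $n$ periods, and suppose Assumptions 1–3 and part one of Assumption 4 hold. If*
$$6\mu_M\|\hat f-f\|_2\|\hat w-w\|_2\le\frac C4,\qquad n'\ge\frac{2304\,(\mu_M\|\hat f-f\|_2^2+\sigma^2)}{\mu_m^2C^2}, \tag{4}$$
*then $\mathbb P(\hat J\ne J)\le\delta/2$.*

*Proof.* Since $w\mu=1$,
$$\mathbb E\hat\theta_{ij}-\theta_i=\int(\hat w-w)(f-\hat f)\,\psi_i\,\mu .$$
We have $|\psi_i|\le6$ and $\hat w\le1/\mu_m$. So (4) bounds the bias by $C/4$ and the variance by $C^2/64$. By Chebyshev's inequality and Lemma 1, each vote is wrong with probability at most $1/4$. The batches are independent, so Hoeffding's inequality bounds the probability that at least half the votes on $i$ are wrong by $e^{-K/8}\le\delta/(2d)$. A union bound over $i$ finishes the proof. ∎

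### 4.4 DV-LASSO and the Regret Analysis

> **Algorithm 1: DV-LASSO and Learning**
> 1. Apply a fixed decision for $2n$ periods.
> 2. Compute $\hat f$ and $\hat w$ from the first $n$ observations by (2).
> 3. Compute the scores (3) from the other $n$ observations and obtain $\hat J$ by voting.
> 4. Run a contextual bandit algorithm on the variables in $\hat J$.

**Theorem 1 (Sample Complexity of DV-LASSO).** *Suppose Assumptions 1–4 hold and $d^*\le s$. Take $Q=\lceil c_3/C\rceil$, let $D$ be the smallest power of two with $D\ge\min\{s,Q^{2/5}\}$, and choose $\lambda$ as in Proposition 3. If*
$$n\ge\exp\big(c_4\min\{s,C^{-2/5}\}\log^2(1/C)\big)\,(d^*+1)\log(2d/\delta), \tag{5}$$
*then $\mathbb P(\hat J=J)\ge1-\delta$.*

*Proof.* We may take $c_2\ge10$ and $c_3\ge4$, so that $Q\ge8$ and $D\le Q$. We have
$$\log N^4=32D\log_2(2D)\log H\le c\min\{s,C^{-2/5}\}\log^2(1/C).$$
Hence, once $c_3$ is fixed, a large $c_4$ makes (5) imply the condition of Proposition 3.

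Work on the event of that proposition. Either $D\ge d^*$ or $D^{-5/2}\le1/Q$. In both cases $\|\hat f-f\|_2\|\hat w-w\|_2\le c/Q$, where $c$ does not depend on $c_3$. Also $\|\hat f-f\|_2\le c$ and $n'\ge N^4\ge Q^2$. A large $c_3$ therefore gives (4), and Proposition 4 applies. ∎

One may always take $s=d$, so the selector need not know $d^*$. For fixed $C$, the two convex programs have size polynomial in $d$.

**Corollary 1 (Regret).** *Suppose in addition that $|f(x,y)-f(x,y')|\le1$ for all $x,y,y'$. Let $R_J(T)$ be the regret of the algorithm in step 4 when it is given $J$. For every $T\ge2$, Algorithm 1 can be tuned so that*
$$R(T)\le R_J(T)+\exp\big(c\min\{s,C^{-2/5}\}\log^2(1/C)\big)\,s\log(2dT).$$

*Proof.* Take $\delta=1/T$ and the least $n$ that satisfies (5) with $s$ in place of $d^*$. The first phase costs at most $2n$. A wrong selection costs at most $\delta T=1$ in expectation. ∎

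By comparison, the main regret theorem for BV-LASSO requires $T\ge(3dL_\mu/\mu_m^2)^{3d+6}$.

## 5. Theoretical Analysis

We now prove the two approximation results behind Theorem 1.

### 5.1 Analysis of High-Order Interactions

We will smooth a function by moving every coordinate slightly while preserving the uniform measure. The boundary of $[0,1]$ obstructs this, so we work on $\mathbb S^d$, where $\mathbb S$ is the unit sphere in $\mathbb R^3$ with its uniform probability measure.

Let $E_i$ average over the $i$th factor. The Hoeffding decomposition of $U\in L_2(\mathbb S^d)$ is the orthogonal sum $U=\sum_jU^{=j}$, where
$$U^{=j}=\sum_{|I|=j}\ \prod_{i\in I}(1-E_i)\prod_{i\notin I}E_i\,U.$$
Write $U^{\ge D}=\sum_{j\ge D}U^{=j}$. For $U\in C^1$, let $[U]=\sup_\omega\sum_i|\nabla_iU(\omega)|$, where $\nabla_i$ is the gradient on the $i$th sphere.

**Lemma 2.** *For $U\in C^1(\mathbb S^d)$ and every integer $D\ge1$, $\ \|U^{\ge D}\|_2\le223\,[U]/D$.*

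*Proof.* We first bound the energy of a $C^1$ function $R$, using Cheeger's device of passing to $R|R|$. For real numbers, $(a-b)^2\le2\big|a|a|-b|b|\big|$. On one sphere, join independent uniform points $\omega,\omega'$ by a shortest geodesic. Its length is at most $\pi$. By rotation invariance, the point at any fixed fraction along it is uniform. Therefore
$$\operatorname{Var}R=\tfrac12\mathbb E\big(R(\omega)-R(\omega')\big)^2\le\pi\,\mathbb E\big|\nabla(R|R|)\big|=2\pi\,\mathbb E\,|R||\nabla R|.$$
Applying this in each factor and summing gives
$$\sum_jj\,\|R^{=j}\|_2^2=\sum_i\|R-E_iR\|_2^2\le2\pi\,[R]\,\|R\|_2. \tag{6}$$

Now let $M=\max_{1\le D\le d}D\|U^{\ge D}\|_2$, and fix a $D$ attaining the maximum. For every real $t>0$ we have $\sum_{j\ge t}\|U^{=j}\|_2^2\le M^2/t^2$.

The operator $P=\prod_i\big(e^{-1/D}+(1-e^{-1/D})E_i\big)$ multiplies $U^{=j}$ by $e^{-j/D}$. It is an average of products of the $E_i$, so it does not increase $[\,\cdot\,]$. Hence $R=(1-P)^2U$ satisfies $[R]\le4[U]$ and
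$$\|R\|_2^2\le\sum_j\min\{1,j/D\}^4\|U^{=j}\|_2^2=\int_0^14t^3\sum_{j\ge tD}\|U^{=j}\|_2^2\,dt\le\frac{2M^2}{D^2}.$$
The terms with $j\ge D$ show that the left side of (6) is at least $(1-e^{-1})^4M^2/D$. Thus $(1-e^{-1})^4M\le8\sqrt2\,\pi\,[U]$, and so $M\le223[U]$. ∎

**Proof of Proposition 1.** Fix a unit vector $e\in\mathbb R^3$ and put $x_i(\omega)=(1+\langle\omega_i,e\rangle)/2$. By Archimedes' theorem, $x(\omega)$ is uniform on the cube. Let $U(\omega)=u(x(\omega))$. Then $\|U^{\ge D}\|_2^2=\sum_{|k|\ge D}u_k^2$. The gradient $\nabla_iU$ is the tangential part of $\frac12(\partial_iu)\,e$, so $[U]\le1/2$. Lemma 2 gives the case $r=1$.

For $r=2$, put $\vartheta=D^{-1/2}$. Let $O_1,\dots,O_d$ be independent rotations through the angle $\vartheta$ about uniformly random axes, and define $\mathcal MU(\omega)=\mathbb E\,U(O\omega)$. We show that $U-\mathcal MU$ has small gradients and retains a fixed share of every high-order coefficient.

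*Gradients.* We have $\|O_i-I\|_{\rm op}\le\vartheta$, and hence $\|x(O\omega)-x(\omega)\|_\infty\le\vartheta/2$. The $i$th gradient of $\omega\mapsto U(O\omega)$ is the tangential part of $\frac12\partial_iu(x(O\omega))\,O_i^\top e$. Since $u\in\mathcal U_2$,
$$[U-\mathcal MU]\le\tfrac12\cdot\tfrac\vartheta2+\tfrac12\vartheta\le\vartheta .$$

*Coefficients.* The lift of $\phi_j$ is a spherical harmonic of degree $j$. The law of $O_i$ is invariant under conjugation. By Schur's lemma, averaging over $O_i$ multiplies these harmonics by the normalized trace
$$\chi_j=\frac1{2j+1}\sum_{l=-j}^je^{\mathrm il\vartheta}.$$
Group the terms into $j$ adjacent pairs and one single term. For $j\ge1$ this gives
$$|\chi_j|\le\frac{2j\cos(\vartheta/2)+1}{2j+1}\le1-\tfrac23\big(1-\cos\tfrac\vartheta2\big)\le1-\frac{\vartheta^2}{13}.$$
So if $|k|\ge D$, then $\mathcal M$ multiplies the lift of $\phi_k$ by a number of modulus at most $e^{-1/13}$. By Lemma 2,
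$$(1-e^{-1/13})\,\|U^{\ge D}\|_2\le\|(U-\mathcal MU)^{\ge D}\|_2\le223\,D^{-3/2}.\qquad∎$$

### 5.2 Analysis of the Number of Terms

We need a version of Bonami's fourth-moment inequality. The proof is the usual induction (see O'Donnell, 2014, Chapter 9).

**Lemma 3.** *Let $D\ge0$ be an integer. Every $V$ in the span of $\{\phi_k:k\in\Lambda(D,Q)\}$ satisfies $\|V\|_4\le H^D\|V\|_2$.*

*Proof.* We use induction on $d$. If $d=0$ or $D=0$, then $V$ is constant. Otherwise write $V=V_0+W$ with $W=\sum_{j=1}^Q\phi_j(x_d)V_j$. Here no $V_j$ involves $x_d$, and $V_1,\dots,V_Q$ have order at most $D-1$. Since $\int V_0^3W=0$ and $4V_0W^3\le2V_0^2W^2+2W^4$,
$$\|V\|_4^4\le\int\big(V_0^4+8V_0^2W^2+3W^4\big)\le\big(\|V_0\|_4^2+4\|W\|_4^2\big)^2.$$
By induction, $\|V_0\|_4\le H^D\|V_0\|_2$. By induction and Cauchy–Schwarz,
$$\|W\|_4\le H^{D-1}\sum_{j=1}^Q\sqrt{2j+1}\,\|V_j\|_2\le\tfrac12H^D\|W\|_2 .$$
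The claim follows from $\|V\|_2^2=\|V_0\|_2^2+\|W\|_2^2$. ∎

Define $p_D$ by $1/p_D=1/2+1/(4D)$, and let $p_D'$ be the conjugate exponent. For $V$ as in Lemma 3, Hölder's inequality gives $\|V\|_{p_D'}\le\|V\|_2^{1-1/D}\|V\|_4^{1/D}\le H\|V\|_2$. By duality, every $h\in L_2$ satisfies
$$\Big(\sum_{k\in\Lambda(D,Q)}h_k^2\Big)^{1/2}\le H\,\|h\|_{p_D}. \tag{7}$$

**Proof of Proposition 2.** Fix $Q$. Let $\Theta_D$ be the supremum, over $u\in\mathcal U_1$, of the $\ell_{p_D}$ norm of $(u_k)_{k\in\Lambda(D,Q)}$.

*Step one: $\Theta_1\le H$.* For $j\ge1$, the primitive $\int_0^t\phi_j$ is bounded by one and vanishes at both endpoints. Integration by parts gives $|u_{je_i}|\le\int|\partial_iu|$. Hence even the $\ell_1$ norm of the coefficients is at most $1+Q$.

*Step two: $\Theta_{2D}\le H^2\Theta_D$ when $2D\le Q$.* Put $q=p_D$ and $p=p_{2D}$, so that $1/p=\frac12(1/q+1/2)$. Split the variables into two groups, $x=(x',x'')$. Form the matrix $a$ with entries $u_{(k',k'')}$, where $k'$ and $k''$ range over the dictionaries $\Lambda(D,Q)$ of the two groups.

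Row $k'$ lists coefficients of the function $h^{k'}(x'')=\int u(x',x'')\phi_{k'}(x')\,dx'$. Each restriction $u(\cdot,x'')$ lies in $\mathcal U_1$. By (7),
$$\sum_{k'}\|\text{row }k'\|_2^q\le H^q\int\sum_{k'}|h^{k'}(x'')|^q\,dx''\le(H\Theta_D)^q .$$
The same bound holds for the columns. Apply Hölder's inequality within rows and then across rows:
$$\|a\|_{\ell_p}\le\Big(\sum_{k'}\|\text{row }k'\|_2^q\Big)^{1/(2q)}\Big(\sum_{k'}\|\text{row }k'\|_q^2\Big)^{1/4}.$$
Since $q\le2$, Minkowski's inequality bounds the last factor by $\big(\sum_{k''}\|\text{column }k''\|_2^q\big)^{1/(2q)}$. So $\|a\|_{\ell_p}\le H\Theta_D$ for every split.

Now assign each variable to a group by a fair coin. An index $k\in\Lambda(2D,Q)$ appears in $a$ whenever exactly $\lfloor|k|/2\rfloor$ of its variables fall in the first group. This has probability at least $1/(2D+1)\ge1/H$. Averaging $\|a\|_{\ell_p}^p$ over the split gives $\Theta_{2D}^p\le H(H\Theta_D)^p$, which proves the step.

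*Step three: truncation.* The first two steps give $\Theta_D\le H^{1+2\log_2D}$. Let $S$ index the $N$ largest coefficients in $\Lambda$, or all of them if there are fewer. Every other coefficient in $\Lambda$ is at most $\Theta_DN^{-1/p_D}$ in absolute value. Therefore
$$\sum_{k\in\Lambda\setminus S}u_k^2\le\Theta_D^2N^{-1/(2D)}\le H^{-2}.$$
It remains to bound the terms of large degree. The Legendre equation $-(t(1-t)\phi_j')'=j(j+1)\phi_j$ shows that the functions $\phi_j'/\sqrt{j(j+1)}$ are orthonormal for the weight $t(1-t)$. Bessel's inequality in each variable gives
$$\sum_k\sum_ik_i(k_i+1)\,u_k^2\le\int\sum_ix_i(1-x_i)(\partial_iu)^2\le\tfrac14 .$$
Indices with some $k_i>Q$ thus contribute at most $1/(4Q^2)$. Finally, $H^{-2}+1/(4Q^2)\le Q^{-2}$. ∎

## 6. A Lower Bound for Global Relevance

We now show that confounding can hide a slope of nearly $m^{-5/2}$ from $e^{cm}$ observations. The construction uses a random function that is smooth in the sup norm but looks like independent noise at the sample points.

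For $m\ge2$, let $G$ be the centred Gaussian field on $[0,1]^m$ with covariance $\exp(-\|\xi-\xi'\|_2^2/2)$. Its sample paths are smooth. Write $\partial_v$ for the derivative in direction $v$.

**Lemma 4 (A Smooth Field That Looks Like Noise).**
1. *There is an absolute constant $A_0\ge2$ such that, with $A=A_0\sqrt{\log m}$ and with probability at least $0.99$,*
$$|\partial_v^rG(\xi)|\le A\,m^{(r+1)/2}\quad\text{for } r=0,1,2,\ \xi\in[0,1]^m,\ v\in[-1,1]^m. \tag{8}$$
2. *Let $\xi_1,\dots,\xi_n$ be independent uniform points, independent of $G$. Given these points, consider the total variation distance between the law of $(G(\xi_t))_{t\le n}$ and that of $n$ independent standard normals. Its expectation is at most $2ne^{-m/16}$.*

The proof is in Appendix B.

**Theorem 2 (Lower Bound).** *For $1\le s\le d$,*
$$n^*(d,s,C)\ge c_5\exp\big(c_5\min\{s,(C\log(1/C))^{-2/5}\}\big).$$
*This remains true if the noise is independent of the covariate and has a known law, and even if there is no noise.*

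*Proof.* Let $2\le m\le s-1$. Write $\zeta=x_1-\frac12$, $\xi=(x_2,\dots,x_{m+1})$ and $\ell(x)=x_2+\dots+x_{m+1}$. For a small constant $a\le1/4$, put
$$b=\frac a{Am^{3/2}},\qquad\rho=\frac a{Am}.$$
Let $\gamma$ be standard normal, with distribution function $\Phi$, and let $\upsilon$ be an independent uniform variable on $[-\frac12,\frac12]$. The conditional density of $\upsilon$ given $\gamma+\rho\upsilon=z$ is
$$p(\zeta\mid z)\propto\exp(\rho z\zeta-\rho^2\zeta^2/2),\qquad|\zeta|\le\tfrac12 .$$
Let $G'$ be an independent copy of $G$, and put $F=G+\rho\,(\Phi(G')-\frac12)$. We compare two random instances, neither of which depends on the decision.

- **Relevant:** $\mu=1$ and $f(x)=\ell(x)+b\,(G(\xi)+\rho\zeta)$.
- **Redundant:** $\mu(x)=p(\zeta\mid F(\xi))$ and $f(x)=\ell(x)+bF(\xi)$.

The variable $x_1$ has slope $b\rho$ in the first instance and does not enter $f$ in the second.

*Step one: the assumptions hold.* With probability at least $0.98$, both fields satisfy (8). We have $|\Phi'|,|\Phi''|\le1$ and $\rho A^2m^2\le Am^{3/2}$. On this event, for $v\in[-1,1]^m$,
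$$|F|\le2A\sqrt m,\qquad|\partial_vF|\le2Am,\qquad|\partial_v^2F|\le3Am^{3/2}.$$
In both instances, therefore, $|\partial_v^2f|\le3a\|v\|_\infty^2$, and $\partial_if\ge1-2a\ge C$ for $2\le i\le m+1$.

In the second instance, the exponent in $p$ is at most $2a$ in absolute value, so $e^{-4a}\le\mu\le e^{4a}$. Moreover $|\partial_\zeta\log p|\le3a$ and $|\partial_z\log p|\le\rho$, so $\sum_i|\partial_i\log\mu|\le5a$. For small $a$, both instances thus satisfy Assumptions 2–4, provided that
$$b\rho=\frac{a^2}{A_0^2\,m^{5/2}\log m}\ge C. \tag{9}$$

*Step two: the data look alike.* In both instances the points $\xi_t$ are uniform and independent of the fields. The data depend on the fields only through their values at these points. Replace these values by independent standard normals. By Lemma 4, this changes the law of the data by at most $2ne^{-m/16}$ in total variation in the first instance, and by at most twice that in the second.

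After the replacement, the periods are independent. In each period, the pair $\big(\zeta,\,(f-\ell)/b\big)$ is independent of the other coordinates. In the first instance it has the law of $(\upsilon,\gamma+\rho\upsilon)$. In the second, $F$ has the law of $\gamma+\rho\upsilon$, and $\zeta$ is drawn from the conditional law of $\upsilon$ given that value. The two joint laws are equal. The original laws of the data are therefore within $6ne^{-m/16}$ of each other, and adding independent noise cannot increase this distance.

*Step three: conclusion.* A selector that succeeds with probability $3/4$ on every admissible instance misclassifies $x_1$ with probability at most $0.27$ under each random instance. Hence $6ne^{-m/16}\ge0.46$, and $n\ge e^{m/16}/14$.

Take $m=\lfloor\min\{s-1,\ c\,(C\log(1/C))^{-2/5}\}\rfloor$. For small $c$ we have $\log m\le\log(1/C)$, and (9) holds. If this $m$ is less than two, the theorem follows from $n^*\ge1$ by taking $c_5$ small. ∎

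Theorems 1 and 2 prove (1). Taking $d=s=\lceil C^{-2/5}\rceil$ in the lower bound, we obtain
$$\sup_{1\le s\le d}\ \frac{n^*(d,s,C)}{s\log(2d)}=\exp\big(C^{-2/5+o(1)}\big)\qquad(C\to0).$$
The result can also be read at a fixed sample size.

**Corollary 2 (The Smallest Detectable Slope).** *Fix $\varepsilon\in(0,1)$, and let constants depend on $\varepsilon$. For all large $n$:*
1. *A selector that knows neither $C$ nor $d^*$ finds $J$ from $2n$ observations, with probability at least $1-1/n$, whenever $(d^*+1)\log(2d)\le n^{1-\varepsilon}$ and $C\ge c\,(\log\log n)^5(\log n)^{-5/2}$.*
2. *If $s\ge c\log n$ and $C\le c'(\log\log n)^{-1}(\log n)^{-5/2}$, then $n^*(d,s,C)>n$.*

*Proof.* Assumption 2 remains true when $C$ is decreased. Run DV-LASSO with $s=d$, $\delta=1/n$, and the threshold of part one in place of $C$. For large $c$, the exponential factor in (5) is at most $n^{\varepsilon/2}$, so (5) holds. Part two follows by substituting its threshold in Theorem 2. ∎

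**Remark 1 (The Factor $s\log d$).** This factor is nearly necessary already for linear rewards. Take $f=C\sum_{i\in J}x_i$ with $J$ a uniformly random $s$-set, uniform covariates and Gaussian noise. One observation carries at most $\frac12\log(1+sC^2/(12\sigma^2))$ nats about $J$. By Fano's inequality, at least $\frac34\log\binom ds-\log2$ nats are needed.

## 7. Extensions and Discussions

### 7.1 Extension to Rough Densities

Li, Chen and Hong observe that thresholded least squares within bins does not need a Lipschitz density. In high dimension, the regularity of the density does matter. For $\alpha\in(0,1]$, replace part two of Assumption 4 by $|\mu(x)-\mu(x')|\le L_\mu\|x-x'\|_\infty^\alpha$. For $\alpha=0$, drop it.

**Theorem 3 (Hölder Densities).** *For every $\alpha\in[0,1]$, the bounds (1) hold with $2/(3+2\alpha)$ in place of $2/5$.*

The proof is in Appendix C. Its lower bound uses noise whose law depends on the covariate, as Assumption 1 permits.

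If $\mu$ is known, we may take $\hat w=1/\mu$, $D=1$ and $Q=2$. The score (3) is then unbiased, and Propositions 3 and 4 show that $c\,(d^*+C^{-2})\log(2d/\delta)$ observations suffice. The dependence on $C$ is thus polynomial for a known density, $\exp(C^{-2/5+o(1)})$ for an unknown Lipschitz density, and $\exp(C^{-2/3+o(1)})$ for one that is only bounded above and below.

### 7.2 Local Relevance

*Local relevance* asks only that $|\partial_if|\ge C$ on some hypercube, for each $i\in J$. In fixed dimension it yields the same regret rate as global relevance (Li, Chen and Hong, 2020). Its sample complexity is exponentially larger.

**Proposition 5.** *Let $2\le s\le d$ and $C\le L/512$. Under local relevance, a selector that succeeds with probability $3/4$ needs $n\ge\frac12e^{(s-1)/8}$, even if the covariate is known to be uniform.*

*Proof.* Let $\bar x$ be the average of $x_2,\dots,x_s$. Put $f_0=x_2+\dots+x_s$ and $f_1=f_0+Lx_1(\bar x-\frac34)_+^3$. Then $|\partial_v^2f_1|\le2L\|v\|_\infty^2$, and $\partial_1f_1\ge L/512$ on $[7/8,1]^d$. Both functions have slopes at least one in $x_2,\dots,x_s$. They agree unless $\bar x>3/4$, which has probability at most $e^{-(s-1)/8}$ by Hoeffding's inequality. The two laws of the data are therefore within $ne^{-(s-1)/8}$ in total variation, and this distance must be at least $1/2$. ∎

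### 7.3 Regret with Many Relevant Variables

The usual nonparametric regret bounds become trivial once $d^*$ exceeds $\log T$, whereas Theorem 1 allows a much larger $d^*$. With two decisions, the same tools determine the regret in this range.

**Theorem 4 (Regret in High Dimension).** *Let $\mathcal Y=\{-1,1\}$, $|f(x,1)-f(x,-1)|\le1$, and let $T$ be large.*
1. *Suppose Assumptions 1 and 3 and part one of Assumption 4 hold, and $f$ depends on $d^*$ variables with $(d^*+1)\log(2d)\le\sqrt T$. Then a policy achieves $R(T)\le c\,T(\log\log T)^3(\log T)^{-3/2}$.*
2. *If $d\ge33\log T$, every policy has $R(T)\ge c'\,T(\log\log T)^{-1/2}(\log T)^{-3/2}$ on some instance that satisfies Assumptions 1–4 with $d^*\le33\log T$.*

The proof is in Appendix C. Comparing with Corollary 2, one can detect slopes smaller than the attainable regret per period by a factor of about $\log T$.

## 8. Conclusions

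Under global relevance and sup-norm smoothness, nonparametric variable selection needs a number of observations linear in $d^*$ and logarithmic in $d$. Unknown dependence among the covariates multiplies this by $\exp(C^{-2/5+o(1)})$ in the worst case.

The results have limitations. The two sides of (1) differ by powers of $\log(1/C)$ in the exponent. The constants are large, so Theorem 1 describes what is statistically possible and is not a recommendation for small samples. Holding $L$, $L_\mu$, $\mu_m$ and $\mu_M$ fixed as $d$ grows is a substantial restriction, and the sup norm is essential to the proofs. Finally, we do not know whether Theorem 4 extends to a continuum of decisions.

## References

- T. Austin. On the failure of concentration for the $\ell_\infty$-ball. *Israel J. Math.*, 2016. arXiv:1309.3315.
- K. Bertin and G. Lecué. Selection of variables and dimension reduction in high-dimensional non-parametric regression. *Electron. J. Stat.*, 2008.
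- G. Biau. Influence as soft sparsity: Estimation of monotone functions on $\{0,1\}^d$. arXiv:2605.19648, 2026.
- P. Bickel, Y. Ritov and A. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.*, 2009.
- R. Blei. Fractional Cartesian products of sets. *Ann. Inst. Fourier*, 1979.
- S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford, 2013.
- V. Chernozhukov, W. Newey and R. Singh. Automatic debiased machine learning of causal and structural effects. *Econometrica*, 2022.
- L. Comminges and A. Dalalyan. Tight conditions for consistency of variable selection in the context of high dimensionality. *Ann. Statist.*, 2012.
- A. Eskenazis and P. Ivanisvili. Learning low-degree functions from a logarithmic number of random queries. *STOC*, 2022.
- E. Friedgut. Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica*, 1998.
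- P. Ivanisvili. Polynomial growth of Bohnenblust–Hille constants on the Hamming cube. arXiv:2609.12427, 2026.
- T. Kanamori, S. Hido and M. Sugiyama. A least-squares approach to direct importance estimation. *JMLR*, 2009.
- E. Kelman, G. Kindler, N. Lifshitz, D. Minzer and M. Safra. Towards a proof of the Fourier–entropy conjecture? *FOCS*, 2020. arXiv:1911.10579.
- J. Klusowski and P. Tian. Nonparametric variable screening with optimal decision stumps. *AISTATS*, 2021. arXiv:2011.02683.
- J. Lafferty and L. Wasserman. Rodeo: Sparse, greedy nonparametric regression. *Ann. Statist.*, 2008.
- W. Li, N. Chen and L. J. Hong. Dimension reduction in contextual online learning via nonparametric variable selection. arXiv:2009.08265, 2020.
- S. Mendelson. Learning without concentration. *J. ACM*, 2015.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge, 2014.
- D. Pellegrino and E. Teixeira. Polynomial growth of complex polynomial Bohnenblust–Hille constants. arXiv:2608.16584, 2026.
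- P. Ravikumar, J. Lafferty, H. Liu and L. Wasserman. Sparse additive models. *J. R. Stat. Soc. B*, 2009.
- J. Robins, A. Rotnitzky and L. P. Zhao. Estimation of regression coefficients when some regressors are not always observed. *JASA*, 1994.
- J. Robins, E. Tchetgen Tchetgen, L. Li and A. van der Vaart. Semiparametric minimax rates. *Electron. J. Stat.*, 2009.
- E. Turğay, C. Bulucu and C. Tekin. Exploiting relevance for online decision-making in high-dimensions. arXiv:1907.00783, 2020.

## Appendix A. Proof of Proposition 3

The argument follows the standard LASSO analysis (Bickel, Ritov and Tsybakov, 2009), with a truncation in the spirit of Mendelson (2015). The concentration inequalities used here and in Appendix B can be found in Boucheron, Lugosi and Massart (2013).

Put $B=H^D$ and $N'=N+d^*+1$. Then $|\phi_k|\le B$ for $k\in\Lambda$, and $B^8\le N$. We have $\Gamma\le cQ^2\log(2d/\delta)$, $Q^4\le N$ and $N'\le2N(d^*+1)$. So, whatever $c_1$ is, a large $c_2$ ensures
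$$\lambda\sqrt{N'}\le1/Q. \tag{10}$$
The constants $c$ below do not depend on $c_1$ or $c_2$.

**Step one: sparse approximants.** Write $f=\ell+g$ as in Lemma 1. The affine part uses $d^*+1$ dictionary elements, and $g$ has no terms of order above $d^*$. Propositions 1 and 2 give $f=V_{\beta^\circ}+r$, where $\beta^\circ$ has at most $N'$ nonzero entries and
$$\|r\|_2\le\eta_f:=c\big(D^{-3/2}\mathbb I(d^*>D)+Q^{-1}\big).$$
Here $r=g-\sum_{k\in S}g_k\phi_k$, so $|r|\le cB\sqrt N$ by Cauchy–Schwarz.

The function $w$ is bounded by $1/\mu_m$ and is $L_\mu/\mu_m^2$-Lipschitz in the sup norm. Extend it to $\mathbb R^d$ by coordinatewise projection onto the cube, and mollify. This gives a function in $c\,\mathcal U_1$ within $1/Q$ of $w$. Applying the two propositions to it, and using $Q\ge D$, we get $w=V_{\beta^\circ}+r$. This $\beta^\circ$ has at most $N$ nonzero entries, $\|r\|_2\le\eta_w:=c/D$, and $|V_{\beta^\circ}|\le cB\sqrt N$.

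Below, $(\beta^\circ,r,\eta)$ refers to either problem. In both, $\eta\le\bar\eta$ for a constant $\bar\eta$.

**Step two: the linear term.** For $f$,
$$\hat b-\hat\Psi\beta^\circ=\frac1n\sum_t\big(r(X_t)+\epsilon_t\big)\phi(X_t).$$
For $w$,
$$\hat b-\hat\Psi\beta^\circ=\mathbb E_\mu[w\phi]-\frac1n\sum_tV_{\beta^\circ}(X_t)\phi(X_t).$$
In both cases the mean is $\mathbb E_\mu[r\phi]$. The centred summands are independent, and each coordinate is sub-Gaussian with parameter $cB^2\sqrt N\le cN$. For large $c_1$, a union bound shows that with probability at least $1-\delta/4$, both problems satisfy
$$\|\hat b-\hat\Psi\beta^\circ-\mathbb E_\mu[r\phi]\|_\infty\le\lambda. \tag{11}$$

**Step three: a restricted eigenvalue.** Put $\kappa=\mu_M\bar\eta/\lambda+4\sqrt{N'}$ and $\tau^2=2\mu_MB^4/\mu_m$. Consider $\beta$ with $\|\beta\|_2=1$ and $\|\beta\|_1\le\kappa$. By Lemma 3,
$$\mathbb E_\mu\min\{V_\beta^2,\tau^2\}\ge\mathbb E_\mu V_\beta^2-\tau^{-2}\,\mathbb E_\mu V_\beta^4\ge\mu_m/2 .$$
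Let $\Xi$ be the supremum, over these $\beta$, of this expectation minus the corresponding sample average. The map $z\mapsto\min\{z^2,\tau^2\}$ is $2\tau$-Lipschitz. Symmetrization and contraction, with independent random signs $\varsigma_t$, give
$$\mathbb E\,\Xi\le4\tau\kappa\,\mathbb E\Big\|\frac1n\sum_t\varsigma_t\phi(X_t)\Big\|_\infty\le4\tau\kappa B\sqrt{2\Gamma/n}.$$
By the bounded differences inequality, with probability at least $1-\delta/4$,
$$\Xi\le\mathbb E\,\Xi+\tau^2\sqrt{\Gamma/n}\le c\,(\kappa+1)\lambda/c_1\le c/c_1 ,$$
where the last step uses (10). For large $c_1$ this is at most $\mu_m/4$. By homogeneity,
$$\Delta^\top\hat\Psi\Delta\ge\tfrac14\mu_m\|\Delta\|_2^2\quad\text{whenever }\|\Delta\|_1\le\kappa\|\Delta\|_2 . \tag{12}$$

**Step four: the error.** Suppose the objective (2) is no larger at $\beta$ than at $\beta^\circ$, and put $\Delta=\beta-\beta^\circ$. Then
$$\Delta^\top\hat\Psi\Delta\le2\Delta^\top(\hat b-\hat\Psi\beta^\circ)+4\lambda\big(\|\beta^\circ\|_1-\|\beta\|_1\big).$$
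We have $\mathbb E_\mu[rV_\Delta]\le\mu_M\eta\|\Delta\|_2$ and $\|\beta^\circ\|_1-\|\beta\|_1\le2\sqrt{N'}\|\Delta\|_2-\|\Delta\|_1$. Together with (11), these give
$$\Delta^\top\hat\Psi\Delta+2\lambda\|\Delta\|_1\le\big(2\mu_M\eta+8\lambda\sqrt{N'}\big)\|\Delta\|_2 .$$
In particular $\|\Delta\|_1\le\kappa\|\Delta\|_2$. By (12) and (10), $\|\Delta\|_2\le c(\eta+1/Q)$.

This sublevel set of the objective is therefore compact, so a minimizer exists. Every minimizer has $L_2$ error at most $\|\Delta\|_2+\eta\le c(\eta+1/Q)$. Clipping can only reduce the error of $\hat w$. ∎

## Appendix B. Proof of Lemma 4

**Part one.** We use Dudley's inequality. For a centred Gaussian process with continuous paths on a compact index set, the expected supremum of its absolute value is at most its largest standard deviation plus an absolute constant times $\int_0^\infty\sqrt{\log\mathcal N(\varepsilon)}\,d\varepsilon$. Here $\mathcal N$ is the covering number in the $L_2$ metric of the process.

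Let $\nu$ be a standard normal vector in $\mathbb R^m$. The covariance of $G$ equals $\mathbb E\,e^{\mathrm i\langle\nu,\xi-\xi'\rangle}$. So the process $(\xi,v)\mapsto\partial_v^rG(\xi)$ has the same $L_2$ norms and distances as $\langle\nu,v\rangle^re^{\mathrm i\langle\nu,\xi\rangle}$.

The $L_6$ norm of $\langle\nu,v\rangle$ is at most $c\sqrt m\,\|v\|_\infty$. By Hölder's inequality, for $r\le2$ the standard deviations are at most $cm^{r/2}$, and the distances are at most
$$c\,m^{(r+1)/2}\max\{\|\xi-\xi'\|_\infty,\|v-v'\|_\infty\}.$$
Hence $\mathcal N(\varepsilon m^{r/2})\le(1+c\sqrt m/\varepsilon)^{2m}$, and it equals one once $\varepsilon$ exceeds a constant. The expected supremum is therefore at most $c\,m^{(r+1)/2}\sqrt{\log m}$, with $c$ absolute. Markov's inequality for $r=0,1,2$ gives (8).

**Part two.** Let $\Sigma$ be the covariance matrix of $(G(\xi_t))_t$ given the points. Its diagonal entries equal one. If $\Delta$ is the difference of two independent uniform variables on $[0,1]$, then
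$$\mathbb E e^{-\Delta^2}\le1-\mathbb E\Delta^2+\tfrac12\mathbb E\Delta^4=\tfrac{13}{15}\le e^{-1/8}.$$
Therefore $\mathbb E\|\Sigma-I\|_F^2\le n^2e^{-m/8}$.

Suppose $\|\Sigma-I\|_F\le1/2$, and let $\lambda_j$ be the eigenvalues of $\Sigma$. The Kullback–Leibler divergence of $N(0,\Sigma)$ from $N(0,I)$ is $\frac12\sum_j(\lambda_j-1-\log\lambda_j)\le\frac12\|\Sigma-I\|_F^2$. By Pinsker's inequality, the total variation distance is at most $2\|\Sigma-I\|_F$. This bound is trivial when $\|\Sigma-I\|_F>1/2$. Taking expectations completes the proof. ∎

## Appendix C. Proofs for Section 7

### C.1 Proof of Theorem 3

**Upper bound.** We claim that Proposition 3 holds with $\|\hat w-w\|_2\le cD^{-\alpha}$. For $\alpha=0$ this follows from clipping. For $\alpha>0$, let $c_w=L_\mu/\mu_m^2$ and
$$\tilde w(x)=\min_{x'}\big\{w(x')+c_wD^{1-\alpha}\|x-x'\|_\infty\big\}.$$
This function takes values in $[1/\mu_M,1/\mu_m]$ and is $c_wD^{1-\alpha}$-Lipschitz. It also satisfies
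$$0\le w-\tilde w\le c_w\sup_{t\ge0}(t^\alpha-D^{1-\alpha}t)\le c_wD^{-\alpha}.$$
Using $\tilde w$ in step one of Appendix A gives $\eta_w=cD^{-\alpha}$. The other steps are unchanged, which proves the claim.

Now let $D$ be the smallest power of two with $D\ge\min\{s,Q^{2/(3+2\alpha)}\}$. Since $Q\ge8$, we have $D\le Q$. The product of the two errors is again at most $c/Q$, and the proof of Theorem 1 applies.

**Lower bound.** Keep $\zeta,\xi,\ell,\gamma$ and $b$ from the proof of Theorem 2, with $a\le\sigma$. Put $\rho=a(Am)^{-\alpha}$, and let $h(z)=\max\{-1,\min\{z,1\}\}$. Define
$$\theta=\rho\,\sigma\,\mathbb E\big[h(b\gamma/\sigma)\,h(\gamma)\big].$$
The integrand is nonnegative and $\mathbb P(|\gamma|\ge1)\ge0.3$, so $0.3\,\rho b\le\theta\le\rho\sigma$. In each of the following instances, $Z_t-\ell(X_t)$ takes the two values $\pm\sigma$.

- **Relevant:** $\mu=1$, and the conditional mean of $Z_t-\ell(X_t)$ is $\theta\zeta$.
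- **Redundant:** $\mu=1+\rho\,\zeta\,h(G(\xi))$, and the conditional mean is $\sigma h(bG(\xi)/\sigma)$.

Assumption 1 holds by Hoeffding's lemma. On the event (8) we have $|bG|\le\sigma$, so the second reward is $\ell+bG$. It satisfies Assumptions 2 and 3 as before. Its density satisfies $|\mu-1|\le a/2$ and
$$|\mu(x)-\mu(x')|\le\rho\min\{1,Am\|x-x'\|_\infty\}\le a\|x-x'\|_\infty^\alpha .$$
So for small $a$, both instances are admissible on this event, provided that $\theta\ge C$.

In the second instance, replace the values $G(\xi_t)$ by independent standard normals. Since $h$ is odd, the joint density of $\zeta$ and the sign of $Z_t-\ell(X_t)$ becomes
$$\tfrac12\,\mathbb E\big[(1+\rho\zeta h(\gamma))(1\pm h(b\gamma/\sigma))\big]=\tfrac12(1\pm\theta\zeta/\sigma).$$
This is exactly the density in the first instance. As in Theorem 2, a successful selector needs $n\ge e^{m/16}/14$.

Finally, $\theta\ge c\,m^{-3/2-\alpha}/\log m$. So we may take $m=\lfloor\min\{s-1,\ c(C\log(1/C))^{-2/(3+2\alpha)}\}\rfloor$ with $c$ small, and the case $m<2$ is again trivial. ∎

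### C.2 Proof of Theorem 4

**Upper bound.** Let $D$ be the largest power of two not exceeding $a\log T/(\log\log T)^2$, and let $Q=D^2$. For a small absolute constant $a$, we have $N^4\le T^{1/8}$. Apply each decision for $\lceil T^{2/3}\rceil$ periods, and estimate $f(\cdot,1)$ and $f(\cdot,-1)$ by (2) with $\delta=1/T$.

For large $T$, Proposition 3 shows that both errors are at most $cD^{-3/2}$ with probability at least $1-1/T$. Afterwards, choose the decision with the larger estimate. The loss in a period is at most the sum of the two pointwise errors. The regret is therefore at most $2\lceil T^{2/3}\rceil+1+cTD^{-3/2}$, which is the stated bound.

**Lower bound.** Take $m=\lceil32\log T\rceil$, $\mu=1$, no noise, and $f(x,y)=\ell(x)+y\,b\,G(\xi)$, with $b$ and $\ell$ as in Theorem 2. On the event (8), this instance is admissible.

Every period with $Y_tG(\xi_t)\le-1/2$ costs at least $b$. If the values $G(\xi_t)$ were independent standard normals, the number of such periods would be binomial with success probability $\Phi(-1/2)>0.3$, under any policy. By Lemma 4, this replacement changes probabilities by at most $2/T$.

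For large $T$, therefore, with probability at least $1/2$ the event (8) holds and there are at least $T/4$ such periods. Some admissible instance then has regret at least $bT/8$. ∎
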